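\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Dm}{\Delta_{i,\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathsf M}
\newcommand{\R}{\mathsf R}

\title{Prospect-Theoretic Matching Markets:\\
Weight-Optimal Regret and an Additive Cost for Unknown Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit learning in a two-sided market in which $N$ players value $K$ arms by cumulative prospect theory (CPT). For an $\alpha$-H\"older probability weight, Kunisetty and Ghosh bound the player-optimal regret by $O(K\Delta^{1-2/\alpha}\log T+N^2\Delta^{-2/\alpha}\log T)$, where $\Delta$ is the preference gap and $T$ the horizon. We show that the regret is governed instead by the modulus of continuity of the weight in Hellinger distance. We prove upper and lower bounds for every continuous weight, and they agree up to constants under a doubling condition. For the Tversky--Kahneman weight with its usual parameter, the gap exponent falls from $3.28$ to $2$, and the optimal regret is $\Theta(K\Delta^{-1}\log T+N\Delta^{-2}\log T)$. We then let an adversary corrupt rewards with an unknown budget $C$. The earlier guarantee multiplies the regret by $C\log T$. Ours keeps the optimal order of the $\log T$ term and adds a term linear in $C$, together with a start-up cost independent of $T$ and $C$. The term in $C$ has a matching lower bound when the budget is shared by the market.
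\end{abstract}

\section{Introduction}

Hiring platforms and ride services repeatedly pair clients with providers who can serve only one client at a time. A client finds out what a provider is worth by trying it, and each trial takes that provider away from someone else. The goal is to reach the stable matching that the clients like best, which deferred acceptance \cite{GS} would compute at once if preferences were known.

Liu, Mania and Jordan \cite{LMJ} analyzed this problem as a bandit game between $N$ players and $K\ge N$ arms. For players who maximize expected reward, Kong and Li \cite{KL} obtained regret $O(K\Delta^{-2}\log T)$. Kong, Wang and Li \cite{KWL} obtained $O((K\Delta^{-1}+N^2\Delta^{-2})\log T)$. The lower bound $\Omega((K\Delta^{-1}+N\Delta^{-2})\log T)$ is due to Sankararaman et al.\ \cite{SBS}, and Wang and Li \cite{WL} attain it when all arms rank the players alike.

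People, however, give rare outcomes more weight than their probabilities warrant. CPT \cite{TK} describes this by passing tail probabilities through a weight function, most often
\begin{equation}\label{eq:tk}
w(p)=\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}},\qquad \gamma\approx0.61 .
\end{equation}
Kunisetty and Ghosh \cite{KG} brought CPT to matching markets. For $\alpha$-H\"older $w$, their main theorem bounds the regret of player $i$ by
\begin{equation}\label{eq:old}
O\Big(\sum_j \Delta_{ij}^{1-2/\alpha}\log T+N^2\Dm\,\Delta^{-2/\alpha}\log T\Big),
\end{equation}
with gaps as in Section~\ref{sec:form}. They also adapt the multi-layer method of Wu et al.\ \cite{Wu} to corrupted rewards. With an unknown budget $C$, their bound contains the term $KC\Delta^{-2/\alpha}\log^2T$.

The exponent $2/\alpha$ is tight for the worst H\"older weight \cite{Kolla}, but it can be far from tight for a given one. Take a lottery that pays $1$ with a small probability $p$. Near $p$, the weight \eqref{eq:tk} has slope about $p^{\gamma-1}$, while $s$ samples determine $p$ to within about $\sqrt{p/s}$. If $\gamma\ge1/2$, the product is at most $1/\sqrt s$. The weight is steep only where probabilities are easy to estimate. This suggests the following question.

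\begin{center}\itshape
What regret does a given weight function force on a market,\\ and how much must unknown corruption add to it?
\end{center}

We answer in terms of two functions of $w$. Roughly, $\Psi(\eps)$ is the number of samples needed to learn a CPT value to accuracy $\eps$. Likewise, $\Phi(\eps)$ is the number of rounds for which one unit of corruption can hide a difference of $\eps$.

\subsection{Summary of Contributions}

Theorem~\ref{th:main} replaces \eqref{eq:old} by
\[
O\Big(\sum_j\Delta_{ij}\Psi(\Delta_{ij}/60)\log T+N\Dm\Psi(\Delta/60)\log T\Big).
\]
This is a finite-time bound for every continuous weight and arbitrary arm rankings. Since $\Psi(\eps)=O(\eps^{-2/\alpha})$ for H\"older weights, it implies \eqref{eq:old}. For the weights \eqref{eq:tk}, it lowers the exponent $2/\gamma$ to $\max\{2,1/\gamma\}$. Theorem~\ref{th:lower} gives lower bounds for both terms with the weight held fixed.

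Theorems~\ref{th:known} and~\ref{th:unknown} treat corruption. An unknown budget costs an additive $O(\chi C\Phi(\Delta/60))$ and a start-up term. Here $\chi=1$ if the budget is shared by the market, and $\chi=\min\{N,1+\log_2T\}$ if each player has a separate budget. To our knowledge, this is the first bound for matching markets that is additive in an unknown budget, even for risk-neutral players. Theorem~\ref{th:clower} gives the lower bound in $C$. Table~\ref{tab} shows the resulting rates.

\begin{table}[h]\centering\small
\begin{tabular}{lll}\toprule
Corruption & Kunisetty and Ghosh \cite{KG} & This paper\\\midrule
None & $(K\Delta^{1-2/\gamma}+N^2\Delta^{-2/\gamma})\log T$ & $R:=(K\Delta^{-1}+N\Delta^{-2})\log T$\\
Known $C$ & $K\Delta^{-2/\gamma}\log T+K(C/\Delta)^{1/\gamma}$ & $R+C(N+K\Delta)\Delta^{-1/\gamma}$\\
Unknown $C$ & $KC\Delta^{-2/\gamma}\log^2T+\cdots$ & $R+\chi C\Delta^{-1/\gamma}+K\Delta^{-2}\log(2K/\Delta)$\\\bottomrule
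\end{tabular}
\caption{Orders of regret for the weight \eqref{eq:tk} with $1/2\le\gamma\le1$.}\label{tab}
\end{table}

\subsubsection{Technical Challenges}

The first difficulty is statistical. The Dvoretzky--Kiefer--Wolfowitz inequality used in \cite{PJ,Kolla,KG} gives every tail probability the same error bar. We measure errors after the classical arcsine transform and integrate over the tail, which loses no logarithm. That Hellinger moduli govern estimation rates is a principle of Donoho and Liu \cite{DL}.

The second is scheduling. Like \cite{KWL}, we run deferred acceptance online, so the same player may be displaced many times. We spread this loss with an alternating-path exchange in the style of Mendelsohn and Dulmage \cite{MD}.

The third is that, under unknown corruption, no decision can be final. Rechecking at high confidence in each doubling epoch costs $\log^2T$. We recheck at \emph{constant} confidence and intensify a test only after it fails. Sampling at random times to dilute corruption comes from \cite{LMP,GKT}, and exploring before verifying from \cite{Karnin}. Testing phases that lengthen or shorten with their outcome were used by Auer and Chiang \cite{AC}. Our rule adjusts sample size and duration together, so that each test finds its own gap and all restarts together use $O(\log T)$ tests per comparison.

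\section{Formulation}\label{sec:form}

We write $[n]=\{1,\dots,n\}$. The letter $c$ denotes universal constants, which do not depend on $w$.

\subsection{The Market}
There are $N$ players and $K\ge\max\{N,2\}$ arms. Each arm has a public strict ranking of the players. In each round, a player proposes to one arm or stays idle, and each arm accepts its best proposer. Player $i$, if accepted by arm $j$ in round $t$, receives a reward $r^S_{ij}(t)$ with unknown law $F_{ij}$. Rewards are independent and, after rescaling, lie in $[-1,1]$. An unmatched player receives $0$.

We describe our algorithms with a coordinator who schedules the proposals, as does the proof of \eqref{eq:old} in \cite{KG}. Appendix~\ref{app:dec} gives the cost of removing it.

\subsection{CPT Values}
For $Y\sim F$, let $G_F(z)=\PP(Y>z)$ if $z>0$ and $G_F(z)=\PP(Y<z)$ if $z<0$. The CPT value is
\[
V(F)=\int_0^1w(G_F(z))\,dz-\int_{-1}^0w(G_F(z))\,dz\in[-1,1].
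\]
Put $\mu_{ij}=V(F_{ij})$. Each player's $K$ values are distinct.

\begin{assumption}
The known weight $w:[0,1]\to[0,1]$ is continuous, with $w(0)=0$ and $w(1)=1$.
\end{assumption}

This covers Prelec's weight $\exp(-(\log(1/p))^\gamma)$ with $\gamma<1$ \cite{Prelec}, which is not H\"older of any order.

\subsection{Regret and Gaps}
In player-proposing deferred acceptance (GS), a free player proposes to its best arm among those it has not yet proposed to, and each arm holds its best proposer so far. We use the following facts \cite{GS,MW}. In whatever order the free players move, GS ends in the player-optimal stable matching. An arm that is once held stays held, so at most $N$ arms receive proposals.

Let $j_i^*$ be the partner of $i$ in this matching and $\mu_i^*$ its value. Then $i$ proposes exactly to the arms with $\mu_{ij}\ge\mu_i^*$. If $\bar A_i(t)$ is the arm that accepts $i$ in round $t$, and $\mu_{i\emptyset}=0$, the CPT regret is
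\[
\Reg_i(T)=\sum_{t=1}^T\big(\mu_i^*-\mu_{i,\bar A_i(t)}\big).
\]
Set $\Delta_{ij}=\mu_i^*-\mu_{ij}$ and $J_i=\{j:\Delta_{ij}>0\}$. The largest loss in one round is $\Dm=\mu_i^*-\min\{0,\min_j\mu_{ij}\}$. The preference gap is
\[
\Delta=\min\{\mu_{ia}-\mu_{ib}:\ i\in[N],\ \mu_{ia}\ge\mu_i^*,\ \mu_{ia}>\mu_{ib}\}.
\]
Since $j_i^*$ is among the $N$ best arms of $i$, this is at least the gap of \cite{KG}, which ranges over the best $N+1$ arms.

\section{Learning CPT Values under a Given Weight}

\subsection{Two Measures of Difficulty}
Let $\rho(p,q)=|\arcsin\sqrt p-\arcsin\sqrt q|$, the Hellinger angle between two Bernoulli laws. For $\eps\in(0,1]$ define
\[
\Psi(\eps)=\max_{|w(p)-w(q)|\ge\eps}\frac1{\rho(p,q)^2},\qquad
\Phi(\eps)=\max_{|w(p)-w(q)|\ge\eps}\frac1{|p-q|}.
\]
Both are finite and nonincreasing. The corresponding moduli of continuity are
\[
\omega(r)=\max_{\rho(p,q)\le r}|w(p)-w(q)|,\qquad \omega_0(r)=\max_{|p-q|\le r}|w(p)-w(q)| .
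\]
By continuity of $w$,
\begin{equation}\label{eq:inv}
\omega\big(\Psi(\eps)^{-1/2}\big)\le\eps,\qquad \omega_0\big(1/\Phi(\eps)\big)\le\eps .
\end{equation}

\begin{proposition}\label{prop}
(a) We have $\frac4{\pi^2}\Phi\le\Psi\le\Phi^2$, and $\Psi(1/k)\ge(2k/\pi)^2$ for integers $k\ge1$.

(b) If $w$ is $\alpha$-H\"older with constant $L$, then $\Phi(\eps)\le(L/\eps)^{1/\alpha}$ and $\Psi(\eps)\le(L/\eps)^{2/\alpha}$.

(c) Suppose that $|w'(p)|\le B(p(1-p))^{\gamma-1}$ and $w(p)\ge bp^\gamma$ on $(0,1)$, with $b,B>0$ and $0<\gamma\le1$. Then, up to constants depending on $b,B,\gamma$,
\[
\Psi(\eps)\asymp\eps^{-\max\{2,1/\gamma\}},\qquad\Phi(\eps)\asymp\eps^{-1/\gamma}.
\]
The best H\"older exponent of such a weight is $\gamma$. The weights \eqref{eq:tk} are of this kind.
\end{proposition}

\subsection{Estimation}
As in \cite{PJ,Kolla}, the estimate $\hat\mu$ is the CPT value of the empirical distribution. Only its analysis changes.

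\begin{lemma}\label{lem:est}
(a) For $s$ independent samples from $F$ and any $x>0$,
\[
\PP\Big(|\hat\mu-V(F)|>4\,\omega\big(\sqrt{2x/s}\big)\Big)\le3e^{-x}.
\]
(b) Moving $s$ samples within $[-1,1]$ by a total of at most $s\delta$ changes $\hat\mu$ by at most $3\omega_0(\delta)$.
\end{lemma}

Both results are proved in Appendix~\ref{app:est}. Our regret bounds are stated in terms of
\begin{equation}\label{eq:H}
H_i=\sum_{j\in J_i}\Delta_{ij}\Psi(\Delta_{ij}/60)+N\Dm\Psi(\Delta/60).
\end{equation}

\section{\texttt{CPT-Reserve-GS} and Weight-Optimal Regret}

\subsection{A Lower Bound for Each Weight}
Call an algorithm \emph{consistent} if $\E\,\Reg_i(T)\le o(T^a)$ for all instances, all players and all $a>0$. For $\eps\le1/2$ put
\[
\Psi_-(\eps)=\frac{\Psi(2\eps)}{\log\big(e\Psi(\eps)/\Psi(2\eps)\big)} .
\]

\begin{theorem}\label{th:lower}
Fix $w$, integers $2\le N\le K$, and distinct $d_2,\dots,d_K\in(0,1/16]$, of which $d_N$ is the smallest. There is a market with $\Delta_{1j}=d_j$ and $\Delta=d_N$ in which every consistent algorithm satisfies
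\[
\liminf_{T\to\infty}\frac{\E\,\Reg_1(T)}{\log T}\ge\frac1{12}\sum_{j=2}^Kd_j\Psi_-(8d_j),\qquad
\liminf_{T\to\infty}\frac{\E\,\Reg_N(T)}{\log T}\ge\frac{N-1}{24}\Psi_-(8\Delta).
\]
\end{theorem}

\emph{Intuition:} Player $1$ has to rule out each of its inferior arms. Every player $i<N$ has to rule out the only good arm of player $N$, who loses a constant each time it is tried. The market follows \cite{SBS}, with reward laws fitted to $w$. See Appendix~\ref{app:lower}.

\subsection{The Algorithm}
The algorithm simulates GS, with tentative matching $\M$. A simulated proposal takes no time and is made only once it is certain.

Each pair $(i,j)$ has a count $T_{ij}$ of recorded samples, and there is a common cap $n$. The pair is \emph{full} if $T_{ij}=n$. A sample is recorded exactly when its pair is not full. Let
\[
\beta(s)=4\,\omega\big(\sqrt{8\log T/s}\big),\qquad\beta(0)=\infty .
\]
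Let $\UCB_{ij}$ be the smallest value of $\hat\mu_{ij}+\beta(T_{ij})$ so far, and $\LCB_{ij}$ the largest value of $\hat\mu_{ij}-\beta(T_{ij})$ so far. Consider the arms to which a free player has not yet proposed in the simulation. Its \emph{leader} is one of these with the largest LCB. Its \emph{contenders} are the leader and those of these arms whose UCB is at least the leader's LCB.

When an arm is first held, everyone samples it, and its holder has to make room. A second matching $\R$, the \emph{reserve}, decides who bears this cost.

\begin{lemma}\label{lem:swap}
Suppose that $\M$ covers every arm covered by $\R$. There are matchings $\M',\R'\subseteq\M\cup\R$, and a set $B$ of players covered by $\M$ but not by $\R$, such that
\begin{itemize}
\item $\M'$ covers exactly the arms of $\R$, and the players of $\M$ outside $B$;
\item $\R'$ covers exactly the arms of $\M$, and the players of $\R$ together with $B$.
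\end{itemize}
\end{lemma}

\begin{algorithm}[h]
\caption{\texttt{CPT-Reserve-GS}}\label{alg:res}
Start with $n=1$ and $\M=\R=\emptyset$. Repeat the following steps.
\begin{enumerate}
\item While a free player has only one contender, simulate its proposal to that arm. If no player is free, play $\M$ for all remaining rounds.
\item If all contenders of some free player are full, double $n$ and set $\R=\emptyset$.
\item Let $b_1,\dots,b_k$ be the \emph{new} arms, those covered by $\M$ but not by $\R$. Compute $\M',\R',B$ by Lemma~\ref{lem:swap}.
\item Play a \emph{block} of $N$ slots, each of $n$ rounds. In slot $s$, player $i$ \emph{visits} $b_r$ if $r\equiv i+s\pmod N$ for some $r\in[k]$. In each round, the players who are not visiting act as follows.
\begin{itemize}
\item Players covered by $\M'$ play their arm in $\M'$. Players in $B$ idle.
\item Free players choose in index order. Each takes its arm of largest UCB among those that are not held in $\M$, not yet taken in this round, and not full for it. It idles if there is none.
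\end{itemize}
\item Set $\R=\R'$ and leave $\M$ unchanged.
\end{enumerate}
\end{algorithm}

No collisions occur, because visitors, players in $\M'$ and free players use disjoint sets of arms.

\begin{theorem}\label{th:main}
For every continuous weight and $T\ge K$, Algorithm~\ref{alg:res} gives each player
\[
\E\,\Reg_i(T)\le c\,H_i\log T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
Suppose that $\Psi(\eps/2)\le D\Psi(\eps)$ for all $\eps$, as in Proposition~\ref{prop}(c). Then $\Psi_-(8d)\ge\Psi(d/60)/(D^{10}\log(eD))$. By Theorem~\ref{th:lower}, both terms of $H_i$ are therefore needed, up to constants depending only on $D$. No relation such as $K\gg N$ is assumed.
\end{remark}

\begin{remark}
There is no conflict with the lower bound of order $K\Delta^{1-2/\alpha}\log T$ in \cite{Kolla,KG}, which concerns the worst weight in a H\"older class. A weight with a cusp of order $\alpha$ inside $(0,1)$ does have $\Psi(\eps)\asymp\eps^{-2/\alpha}$.
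\end{remark}

\section{Markets with Corrupted Rewards}

\subsection{The Adversary}
In round $t$, an adversary sees the history and all the rewards $r^S_{ij}(t)$. It replaces them by values $r_{ij}(t)$, which the matched players observe. By clipping, we may assume $r_{ij}(t)\in[-1,1]$. Regret is still measured with the true values. Let $c_i(t)=\max_j|r_{ij}(t)-r^S_{ij}(t)|$.

\begin{assumption}
For every player $i$, $\sum_{t\le T}c_i(t)\le C$.
\end{assumption}

This is the budget of \cite{KG}. We call it \emph{shared} if even $\sum_{t\le T}\max_ic_i(t)\le C$. Put $\chi=1$ for a shared budget and $\chi=\min\{N,1+\log_2T\}$ otherwise.

\subsection{Known Budget}
Let $H_i^0$ be \eqref{eq:H} with $\Phi$ in place of $\Psi$.

\begin{theorem}\label{th:known}
Run Algorithm~\ref{alg:res} with $3\omega_0(C/s)$ added to $\beta(s)$. For $T\ge K$,
\[
\E\,\Reg_i(T)\le c\,(H_i\log T+CH_i^0),
\]
even if the adversary also sees the proposals of the current round.
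\end{theorem}

The bound is linear in $C$, where that of \cite{KG} grows as $C^{1/\alpha}$. It is proved in Appendix~\ref{app:main}.

\subsection{Unknown Budget}
We now follow the usual convention \cite{LMP} that the adversary acts before the algorithm's random choices for the current round are drawn.

Run GS on estimated rankings, and let $(j_1,\dots,j_k)$ be the \emph{list} of arms to which player $i$ proposes. A \emph{comparison} $(i,a,b)$ is the claim $\mu_{ia}>\mu_{ib}$. The \emph{certificate} contains, for each player, the $K-1$ comparisons
\[
(i,j_r,j_{r+1})\ \text{ for } r<k,\qquad (i,j_k,j)\ \text{ for } j\notin\{j_1,\dots,j_k\}.
\]
It is \emph{correct} if all lists equal those produced by the true values. Algorithm~\ref{alg:aud} plays the estimated matching and assigns a monitor to each comparison. A monitor in state $(m,\lambda)$ spreads about $m$ samples of each of its two arms over $K\lambda$ rounds.

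\begin{algorithm}[h]
\caption{\texttt{CPT-Audit-GS}}\label{alg:aud}
In each round, draw $\sigma\in[K]$ and $\xi\in[0,1]$ uniformly and independently. Player $i$ is \emph{offered} the arm congruent to $i+\sigma$ modulo $K$. Set $n_1=1$. Run $u=1,2,\dots$ has two phases.

\smallskip
\textbf{Exploration.} For $Kn_u$ rounds, all players take their offers. From these samples alone, compute estimates, the GS matching and its certificate. Break ties arbitrarily.

\smallskip
\textbf{Monitoring.} Each comparison $(i,a,b)$ has a monitor, which starts in state $(m,\lambda)=(n_u,n_u)$ and repeats the following steps on its own clock.
\begin{enumerate}
\item For a \emph{window} of $K\lambda$ rounds, request the arm offered to $i$ whenever it is $a$ or $b$ and $\xi\le m/\lambda$.
\item Compute $\hat\mu_a,\hat\mu_b$ from the samples this monitor requested in this window, using $0$ if there are none. The window \emph{passes} if $\hat\mu_a-\hat\mu_b>14\,\omega(10/\sqrt m)$, and \emph{fails} otherwise.
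\item After a pass, move to $(m/2,4\lambda)$. After a failure with $\lambda\ge4m$, move to $(2m,\lambda/2)$. After a failure with $\lambda\le2m$, raise an \emph{alarm}.
\end{enumerate}
A player takes its offer if one of its monitors requests it. Otherwise it plays its arm in the GS matching, or idles if another player has requested that arm. The first alarm (with ties broken arbitrarily) ends the run, and $n_{u+1}=2\lambda$ for the window that raised it.
\end{algorithm}

The ratio $\lambda/m$ always lies in $\{1,2,4,\dots\}$, so Step~3 covers all cases. Offers are distinct, so every request is served. The algorithm uses neither $C$, nor $T$, nor any gap.

\begin{theorem}\label{th:unknown}
Let $\Psi_*=\Psi(\Delta/60)$ and $\Phi_*=\Phi(\Delta/60)$. For every continuous weight and $T\ge2$, Algorithm~\ref{alg:aud} gives each player
\[
\E\,\Reg_i(T)\le c\Big(H_i\log T+\Dm\,\chi C\Phi_*+\Dm K\Psi_*\log(K\Psi_*)\Big).
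\]
\end{theorem}

The proof is in Appendix~\ref{app:unknown}.

\begin{remark}
If $K\Psi_*>T$, the regret is trivially at most $\Dm K\Psi_*$. Otherwise $\log(K\Psi_*)\le\log T$. For H\"older weights, the theorem therefore always gives $O(K\Delta^{-2/\alpha}\log T+\chi C\Delta^{-1/\alpha})$. This is no worse than the rate that \cite{KG} obtain with $C$ known.
\end{remark}

\begin{theorem}\label{th:clower}
Fix $w$, integers $3\le N\le K$, $d\in(0,1/16]$ and $C>0$. For every algorithm, even one that knows $C$ and $T$, there are a market with $\Delta\ge d$ and an adversary with shared budget $C$, who ignores the players' actions, such that
\[
\max_i\E\,\Reg_i(T)\ge\tfrac1{12}\min\{T,\lfloor2C\Phi(8d)\rfloor\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
The cost of learning in a CPT market is set by the Hellinger modulus of the weight, and the cost of corruption by its ordinary modulus. We do not know whether the start-up term of Theorem~\ref{th:unknown} can be removed, or whether the factor $\chi$ is needed for separate budgets.

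\appendix

\section{Further Related Work}
\emph{Markets.} Xu et al.\ \cite{Xu} find exact asymptotic regret constants for serial dictatorship with uncorrupted Gaussian rewards. Our bounds concern orders of growth, but allow arbitrary rankings and weights.

\emph{Risk.} For one player, Chang \cite{Chang} proves that Thompson sampling is asymptotically optimal for continuous risk functionals. Dey, Bhore and Ghosh \cite{DBG} study CPT in non-parametric and kernel bandits. Prashanth and Bhat \cite{PB} control CPT values by the Wasserstein distance for H\"older weights, and Lemma~\ref{lem:est}(b) is a bound of that type.

\emph{Corruption.} For mean rewards, epoch-based methods \cite{GKT,HC} are additive in $C$ but pay an extra logarithm. Tsallis-INF \cite{ZS} avoids it by using unbiased one-sample estimates of an arm's value, which a nonlinear weight does not provide.

\section{Proofs of Proposition~\ref{prop} and Lemma~\ref{lem:est}}\label{app:est}

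The function $\omega$ is the ordinary modulus of continuity of $\theta\mapsto w(\sin^2\theta)$ on $[0,\pi/2]$. So $\omega$ and $\omega_0$ are nondecreasing and subadditive. Hence $\omega(\pi/4)\ge1/2$ and, for $r>0$,
\begin{equation}\label{eq:sub}
\omega(y)\le(1+y/r)\,\omega(r),\qquad\omega_0(y)\le(1+y/r)\,\omega_0(r).
\end{equation}
For $0\le b\le a\le\pi/2$ we have $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ and $\sin(a+b)\ge\sin(a-b)$. Therefore
\begin{equation}\label{eq:metric}
\tfrac4{\pi^2}\rho(p,q)^2\le|p-q|\le\rho(p,q),\qquad\omega_0(\delta)\le\omega\big(\tfrac\pi2\sqrt\delta\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
The first claim of (a) follows from \eqref{eq:metric}. For the second, cut $[0,\pi/2]$ into $k$ equal intervals. Across one of them, $w(\sin^2\theta)$ rises by at least $1/k$. Part (b) follows from the definition of $\Phi$ and from (a).

For (c), integrating the bound on $w'$ gives $\omega_0(r)=O(r^\gamma)$. Also
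\[
\Big|\frac d{d\theta}w(\sin^2\theta)\Big|\le2B(\sin\theta\cos\theta)^{2\gamma-1}.
\]
The right side is bounded if $\gamma\ge1/2$. Otherwise its integral over any interval of length $r$ is $O(r^{2\gamma})$. This proves both upper bounds. For $\eps\le b$, the pair $(0,(\eps/b)^{1/\gamma})$ shows that $\Phi(\eps)\ge(b/\eps)^{1/\gamma}$. Together with (a), this proves the lower bounds, and it rules out H\"older exponents above $\gamma$.

For \eqref{eq:tk}, note that $p^\gamma+(1-p)^\gamma\in[1,2]$. Thus $w(p)\ge2^{-1/\gamma}p^\gamma$, and differentiation gives $|w'(p)|\le2p^{\gamma-1}+(1-p)^{\gamma-1}\le3(p(1-p))^{\gamma-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
(a) By Jensen's inequality, the Bernoulli divergence satisfies
\[
\kl(a,p)\ge-2\log\big(\sqrt{ap}+\sqrt{(1-a)(1-p)}\big)=-2\log\cos\rho(a,p)\ge\rho(a,p)^2 .
\]
Let $\hat F$ be the empirical law and $\rho_z=\rho(G_{\hat F}(z),G_F(z))$. Since $sG_{\hat F}(z)$ is binomial, Chernoff's bound gives $\PP(s\rho_z^2\ge y)\le2e^{-y}$. Integrating this tail yields $\E e^{s\rho_z^2/2}\le3$.

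Put $\bar\rho=\frac12\int_{-1}^1\rho_z\,dz$. Convexity and Fubini's theorem give $\E e^{s\bar\rho^2/2}\le3$. So $\bar\rho\le r:=\sqrt{2x/s}$ with probability at least $1-3e^{-x}$. In that case, by \eqref{eq:sub},
\[
|\hat\mu-V(F)|\le\int_{-1}^1\omega(\rho_z)\,dz\le\omega(r)(2+2\bar\rho/r)\le4\omega(r).
\]
(b) We may assume $\delta>0$. Moving one sample by $y$ changes $G_{\hat F}$ by $y/s$ in $L^1[-1,1]$. The total change is thus at most $\delta$, and \eqref{eq:sub} bounds the change in value by $\omega_0(\delta)(2+1)$.
\end{proof}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:known}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
An arm covered only by $\M$ is an endpoint of an alternating path in $\M\cup\R$. Walk along this path from that arm. Players are entered by edges of $\M$ and arms by edges of $\R$. Each arm so entered has an edge of $\M$, so the path ends at a player not covered by $\R$. The paths are distinct components, hence disjoint. Let $B$ be the set of their final players, and exchange the roles of $\M$ and $\R$ along them.
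\end{proof}

The main step is deterministic.

\begin{lemma}\label{lem:det}
Let $\beta$ be nonincreasing, and let $\nu(d)$ be positive integers with $\beta(\nu(d))\le d/5$. Suppose that in Algorithm~\ref{alg:res} the UCBs never increase, and that at all times
\[
\mu_{ij}-2\beta(T_{ij})\le\LCB_{ij}\le\mu_{ij}\le\UCB_{ij}\le\mu_{ij}+2\beta(T_{ij}).
\]
Then $\Reg_i(T)\le\sum_{j\in J_i}\Delta_{ij}\nu(\Delta_{ij})+20N\nu(\Delta)\Dm$.
\end{lemma}

\begin{proof}
\emph{The simulation is correct.} For a free player $i$, let $a$ be its truly best arm among those not yet proposed to. Then $a$ is a contender, since $\UCB_{ia}\ge\mu_{ia}$ and $\mu_{ia}$ is at least the leader's LCB. So Step~1 makes only proposals of the true GS, and $\mu_{ia}\ge\mu_i^*$. All edges of $\M$, $\R$ and $\M'$ are past proposals, so playing them causes no positive regret. Note also that every contender $j$ satisfies
\begin{equation}\label{eq:cont}
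\UCB_{ij}\ge\LCB_{ia}.
\end{equation}

\emph{The cap stays small.} Suppose that $n\ge\nu(\Delta)$ and that all contenders of $i$ are full. A contender $j\ne a$ would have
\[
\UCB_{ij}\le\mu_{ij}+2\Delta/5<\mu_{ia}-2\Delta/5\le\LCB_{ia},
\]
contrary to \eqref{eq:cont}. So $a$ is the only contender, which cannot happen after Step~1. Thus $n$ is doubled only when $n<\nu(\Delta)$, and the caps used sum to at most $4\nu(\Delta)$.

\emph{Useful pulls.} While the cap equals $n$, define
\[
Q_i=\{j:\ T_{ij}<n,\ \UCB_{ij}\ge\mu_i^*-2\beta(n)\}.
\]
This set only shrinks while $n$ is fixed. It is nonempty at the start of every block in which $i$ is free. Indeed, if $a$ is not full, then $a\in Q_i$. If $a$ is full, Step~2 ensures that some contender is not full, and it lies in $Q_i$ by \eqref{eq:cont}.

Call a round \emph{useful} if $i$ is free, is not visiting, and pulls an arm of $Q_i$. Suppose that this arm is $j\in J_i$, with count $s<n$. Then $\Delta_{ij}\le2\beta(s)+2\beta(n)\le4\beta(s)$, so $s<\nu(\Delta_{ij})$. The pull raises the count, and counts are never reset. Over all caps, useful rounds therefore cost at most $\sum_{j\in J_i}\Delta_{ij}\nu(\Delta_{ij})$.

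\emph{Other rounds.} Fix a cap $n$. Every other round with positive regret for $i$ is of one of four types.
\begin{enumerate}
\item Player $i$ visits a new arm. At most $N$ arms are ever held, and each is new in at most one block. This gives at most $Nn$ rounds.
\item Player $i$ is in $B$. This happens in at most one block, because $\R$ covers $i$ afterwards. This gives at most $Nn$ rounds.
\item Player $i$ is free and $Q_i$ is empty. This happens only in the block in which $Q_i$ becomes empty, so in at most $Nn$ rounds.
\item Player $i$ is free and not visiting, $Q_i$ is nonempty, and the round is not useful. Choose an arm $v$ that lies in $Q_i$ in the last such round, and hence in all of them. If $v$ were available in such a round, the arm chosen would lie in $Q_i$. So $v$ is either held or taken by another free player. A held arm is full for everyone after the block in which it is new, so the first case covers at most $Nn$ rounds. The second raises some count $T_{i'v}<n$, so it also covers at most $Nn$ rounds.
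\end{enumerate}
The total is at most $5Nn$ rounds. Summing over the caps finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:known}]
Theorem~\ref{th:main} is the case $C=0$. Whether a sample is recorded is decided before it is drawn, so the uncorrupted recorded samples of a pair are i.i.d. Apply Lemma~\ref{lem:est}(a) with $x=4\log T$ to all pairs and all $s\le T$. The probability of any failure is at most $3NKT\cdot T^{-4}\le3/T$, which contributes at most $3\Dm$ to the expected regret.

Otherwise, by Lemma~\ref{lem:est}(b), every estimate is within the enlarged radius of its true value. By \eqref{eq:inv}, this radius is at most $7d/60\le d/5$ after
\begin{equation}\label{eq:nu}
\nu(d)=\big\lceil8\Psi(d/60)\log T+C\Phi(d/60)\big\rceil
\end{equation}
samples. Lemma~\ref{lem:det} gives the result. The ceilings and the term $3\Dm$ are absorbed because $\Psi\ge4/\pi^2$.
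\end{proof}

\section{Proofs of Theorems~\ref{th:lower} and~\ref{th:clower}}\label{app:lower}

\begin{lemma}\label{lem:pair}
For $\eps\in(0,1/2]$ there are $p,q$ with $w(q)-w(p)\ge\eps$ and $\kl(p,q)\le12/\Psi_-(\eps)$.
\end{lemma}

\begin{proof}
Put $r=\Psi(\eps)^{-1/2}$ and $R=\Psi(2\eps)^{-1/2}$. Choose $p,q_0$ with $\rho(p,q_0)=R$ and $w(q_0)-w(p)\ge2\eps$. Bisecting this pair in the metric $\rho$ shows that $r\le R/2$. Let $q$ lie between them, with $\rho(q,q_0)=r$. Then $w(q)-w(p)\ge\eps$ by \eqref{eq:inv}. Moreover, $q$ is at distance at least $r$ from both $0$ and $1$, so $\sqrt q$ and $\sqrt{1-q}$ are at least $2r/\pi$.

We use a standard comparison of divergences (cf.\ \cite{BM}). The function $f(t)=2t^2\log t-t^2+1$ has $f(1)=f'(1)=0$ and $f''(t)=4+4\log t$. So $f(t)\le2(1+\log^+t)(t-1)^2$. Now $\kl(p,q)$ is the sum of $b\,f(\sqrt{a/b})$ over $(a,b)=(p,q)$ and $(a,b)=(1-p,1-q)$. In both cases $|\sqrt a-\sqrt b|\le R$ and $\sqrt{a/b}\le1+\pi R/(2r)\le3R/r$. Hence
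\[
\kl(p,q)\le4R^2\big(1+\log(3R/r)\big)\le12R^2\log(eR^2/r^2).\qedhere
\]
\end{proof}

Suppose that $d\le1/16$ and $w(q)-w(p)\ge8d$. Put $y=3/4-d-w(p)/4$. The \emph{low law} $y+\frac14\mathrm{Ber}(p)$ has value $3/4-d$. The \emph{high law} $y+\frac14\mathrm{Ber}(q)$ has value at least $3/4+d$. Both are supported in $[0,1]$. In the markets below, all arms prefer players of smaller index. Rewards left unspecified are distinct constants in $(0,1/8)$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Give each pair $(i,i)$ the constant reward $3/4$. The \emph{hard} pairs are $(1,j)$ for $j\ge2$ and $(i,N)$ for $i<N$. A hard pair $(i,j)$ has the low law with $d=d_j$, where $p,q$ come from Lemma~\ref{lem:pair} with $\eps=8d_j$. The stable partner of $i$ is arm $i$, its best arm, so no round has negative regret.

Fix a hard pair $(i,j)$, and let $Z_{ij}$ be the fraction of rounds in which it is matched. Let $\E'$ refer to the market in which this pair alone has the high law. In that market, $j$ is the best arm of $i$ and no player of smaller index takes it, so it is the stable partner of $i$. The regret of $i$ is at least $d_jTZ_{ij}$ in the first market and at least $d_jT(1-Z_{ij})$ in the second. Consistency gives $\E Z_{ij}\to0$ and $1-\E'Z_{ij}=o(T^{a-1})$ for all $a>0$. The chain rule and data processing, as in \cite{GMS}, give
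\[
T\,\E Z_{ij}\;\kl(p,q)\ge\kl(\E Z_{ij},\E'Z_{ij})\ge(1-\E Z_{ij})\log\frac1{1-\E'Z_{ij}}-\log2 .
\]
So $\liminf T\,\E Z_{ij}/\log T\ge\Psi_-(8d_j)/12$. The theorem follows, because $\Reg_1(T)\ge T\sum_{j\ge2}d_jZ_{1j}$ and $\Reg_N(T)\ge\frac T2\sum_{i<N}Z_{iN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clower}]
Take $p,q$ with $w(q)-w(p)\ge8d$ and $|p-q|=1/\Phi(8d)$. Give the pairs $(1,1)$, $(2,2)$, $(3,1)$ and $(i,i)$, $i\ge4$, the constant reward $3/4$. Give $(2,3)$ and $(3,3)$ the constant reward $1/4$. The pair $(1,2)$ has the low law in market I and the high law in market II. The stable partners of players $1,2,3$ are arms $1,2,3$ in I and arms $2,3,1$ in II. Both gaps are at least $d$.

Let $\tau=\min\{T,\lfloor2C\Phi(8d)\rfloor\}$. Market I is not corrupted. In II, for $\tau$ rounds, the adversary turns the high law into the low law by a maximal coupling. It stops if a change would exceed its budget. Without stopping, its expected cost is $\tau|p-q|/4\le C/2$. By Markov's inequality, the two histories of length $\tau$ are within total variation distance $1/2$.

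Let $A_t$ be the event that player $3$ gets arm $1$ in round $t\le\tau$. Then $\PP_{\rm I}(A_t)+\PP_{\rm II}(A_t^c)\ge1/2$. In I, on $A_t$, one of players $1,2$ gets neither arm $1$ nor arm $2$ and loses at least $1/2$. In II, on $A_t^c$, player $3$ loses at least $1/2$. In these markets these players have their best arms as partners, so none of their rounds has negative regret. Thus $\E_{\rm I}\Reg_1+\E_{\rm I}\Reg_2+\E_{\rm II}\Reg_3\ge\tau/4$.
\end{proof}

\section{Proof of Theorem~\ref{th:unknown}}\label{app:unknown}

\begin{lemma}\label{lem:cert}
An incorrect certificate contains a comparison $(i,a,b)$ with $\mu_{ia}\le\mu_{ib}-\Delta$. If all estimation errors are below $\Delta/2$, the certificate is correct.
\end{lemma}

\begin{proof}
Suppose that each player's estimated and true lists agree up to the length of the shorter one. Run both versions of GS, always moving the free player of smallest index. By induction they make the same proposals, so the lists are equal.

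An incorrect certificate therefore has a player $i$ and a first position $r$, present in both of its lists, where the estimated entry $j_r$ differs from the true entry $b$. Since $\mu_{ib}\ge\mu_i^*$, arm $b$ beats every arm outside $\{j_1,\dots,j_{r-1},b\}$ by at least $\Delta$. In the estimated list, $b$ occurs after position $r$ or not at all. So the certificate contains $(i,j_v,b)$ for some $v\ge r$, which proves the first claim. The estimates rank $j_r$ above $b$, which proves the second.
\end{proof}

For each player, we treat the exploration phase of run $u$ as a window with $m=\lambda=n_u$, in which every arm is requested when offered. A completed window $I$ of player $i$ is \emph{dirty} if
\begin{equation}\label{eq:dirty}
K\lambda<4\Phi_*\sum_{t\in I}c_i(t),
\end{equation}
and \emph{clean} otherwise. A window cut short by an alarm or by the horizon is neither. In the next lemma, probabilities are conditional on the history at the start of the window.

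\begin{lemma}\label{lem:win}
Consider a window with parameters $(m,\lambda)$.

(a) For each arm $j$ that it samples and each $x>0$,
\[
\PP\Big(\text{clean, and }|\hat\mu_j-\mu_{ij}|>7\omega\big(4\sqrt{x/m}\big)+\Delta/20\Big)\le5e^{-x}.
\]

(b) If it tests $(i,a,b)$ with $\mu_{ia}\le\mu_{ib}-\Delta$, then $\PP(\text{clean and passes})\le1/16$.

(c) If it tests $(i,a,b)$ with $d=\mu_{ia}-\mu_{ib}\ge\Delta$, and $m\ge100\Psi(d/60)$, then
\[
\PP(\text{clean and fails})\le10\exp\Big(-\frac m{16\Psi(d/60)}\Big)\le\frac1{16}.
\]
\end{lemma}

\begin{proof}
(a) If $m<8x$, then $7\omega(4\sqrt{x/m})\ge7\omega(\pi/4)>2$, and there is nothing to prove. Assume $m\ge8x$.

For each of the $K\lambda$ planned rounds, let $B_t$ indicate that $j$ is offered to $i$ and $\xi\le m/\lambda$. Draw coins and rewards past the horizon if needed, with no corruption there. The $B_t$ are i.i.d.\ with mean $\eta=m/(K\lambda)$, and are independent of the uncorrupted rewards. We use three events.

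First, $s=\sum_tB_t\ge m/2$, except with probability $e^{-m/8}\le e^{-x}$.

Second, condition on all the $B_t$, with $s\ge1$. By Lemma~\ref{lem:est}(a), the estimate from the uncorrupted samples errs by at most $4\omega(\sqrt{2x/s})$, except with probability $3e^{-x}$.

Third, $c_i(t)\in[0,2]$ is chosen before $B_t$ is drawn, and $e^{y/2}-1\le y$ on $[0,2]$. So $\exp\sum_t\big(c_i(t)B_t/2-\eta c_i(t)\big)$ is a supermartingale. Except with probability $e^{-x}$,
\[
\sum_tc_i(t)B_t\le2\eta\sum_tc_i(t)+2x .
\]

On these events, the samples of a clean window are moved by at most $1/\Phi_*+4x/m$ on average. By Lemma~\ref{lem:est}(b), subadditivity, \eqref{eq:inv} and \eqref{eq:metric}, the total error is at most
\[
4\omega\big(2\sqrt{x/m}\big)+3\omega_0(1/\Phi_*)+3\omega_0(4x/m)\le7\omega\big(4\sqrt{x/m}\big)+\Delta/20 .
\]

(b) Apply (a) to both arms with $x=25/4$. Outside an event of probability $10e^{-25/4}<1/16$, a clean window has $\hat\mu_a-\hat\mu_b\le14\omega(10/\sqrt m)-0.9\Delta$, and fails.

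(c) Apply (a) to both arms with $x=m/(16\Psi(d/60))\ge25/4$. Then $\omega(10/\sqrt m)\le\omega(4\sqrt{x/m})\le d/60$. Outside an event of probability $10e^{-x}$, a clean window has both errors at most $d/6$. So $\hat\mu_a-\hat\mu_b\ge2d/3>14d/60$, and it passes.
\end{proof}

Let $D_u$ be the number of monitoring rounds in run $u$ up to time $T$. Put $W_u=2+5\log_2^+(D_u/(Kn_u))$.

\begin{lemma}\label{lem:count}
The $n_u$ are strictly increasing powers of two, all at most $T$. In run $u$, each monitor starts at most $W_u$ windows. These have distinct states, and all have $\lambda\ge n_u$. Finally, $\sum_uW_u\le29\log_2T$.
\end{lemma}

\begin{proof}
After $A$ passes and $F$ failures, a monitor's state is
\[
m=n_u2^{F-A},\qquad\lambda=n_u2^{2A-F}.
\]
The state determines $A$ and $F$, so it does not recur. From $m\le\lambda$ we get $F\le3A/2$ and $\lambda\ge n_u2^{A/2}$. An alarm follows a completed window, so $2n_u\le n_{u+1}\le2T/K\le T$.

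Suppose that a monitor's last completed window follows $A$ passes. Then $Kn_u2^{A/2}\le D_u$, and the monitor starts at most $2+5A/2\le W_u$ windows. If it completes none, it starts at most one.

Now suppose that a monitor raises an alarm after $A$ passes. Its windows that follow exactly $a$ passes have lengths that start at or below $Kn_u4^a$ and then halve. So $D_u\le\frac83Kn_u4^A$. Since $n_{u+1}\ge2n_u2^{A/2}$, we get $D_u\le Kn_u(n_{u+1}/n_u)^4$. Hence $W_u\le22\log_2(n_{u+1}/n_u)$. These terms telescope to at most $22\log_2T$. A final run without an alarm adds at most $2+5\log_2T\le7\log_2T$.
\end{proof}

Call a run correct or incorrect according to its certificate. Let $\E_u$ be the expectation given the history at the start of its monitoring phase. Let $C_{i,u}$ be the sum of $c_i(t)$ over that phase.

\begin{lemma}\label{lem:drift}
(a) If run $u$ is incorrect, let $i_u$ be the player in the first comparison with the property of Lemma~\ref{lem:cert}. Then
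\[
\E_uD_u\le4Kn_u+56\,\Phi_*\E_uC_{i_u,u}.
\]
(b) If run $u$ is correct, let $e=(i,a,b)$ be one of its comparisons and $d_e=\mu_{ia}-\mu_{ib}$. Let $S_{e,u}$ be the sum of $m$ over the windows that its monitor starts. Then
\[
\E_uS_{e,u}\le4n_u+600\,\Psi(d_e/60)\,\E_uW_u+24\,\Phi_*\E_uC_{i,u}/K .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dirty}, the sum of $\lambda$ over the dirty windows of one monitor of player $i$ is at most $4\Phi_*C_{i,u}/K$. The same holds for $m$, since $m\le\lambda$. All sums below are finite, because the horizon is.

(a) Let $z_k$ be the value of $\lambda$ in window $k$ of the chosen monitor, or $0$ if that window never starts. Then $z_{k+1}\le\frac12z_k+\frac72z_k\one\{k\text{ passes}\}$. By Lemma~\ref{lem:win}(b),
\[
\E_uz_{k+1}\le\tfrac34\E_uz_k+\tfrac72\E_u\big[z_k\one\{k\text{ dirty}\}\big].
\]
Summing over $k$ gives $\sum_k\E_uz_k\le4n_u+56\Phi_*\E_uC_{i_u,u}/K$. Finally, $D_u\le K\sum_kz_k$.

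(b) Here $d_e\ge\Delta$. Let $z_k$ be the value of $m$ in window $k$, or $0$ if it never starts. Then $z_{k+1}\le\frac12z_k+\frac32z_k\one\{k\text{ fails}\}$. Split according to whether $z_k\ge100\Psi(d_e/60)$, and use Lemma~\ref{lem:win}(c) when it is. This gives
\[
\E_uz_{k+1}\le\tfrac34\E_uz_k+150\,\Psi(d_e/60)\,\E_u\one\{k\text{ starts}\}+\tfrac32\E_u\big[z_k\one\{k\text{ dirty}\}\big].
\]
Sum over $k$ and apply Lemma~\ref{lem:count}.
\end{proof}

Let $X=K\sum_un_u$, which bounds the time spent exploring. Let $Y$ be the total monitoring time of incorrect runs.

\begin{lemma}\label{lem:XY}
$\E X+\E Y\le c\,\big(\chi C\Phi_*+K\Psi_*\log(K\Psi_*)\big)$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop}(a) gives $\Psi_*\ge1$. Put $n_*=4C\Phi_*/K+c_1\Psi_*\log(K\Psi_*)$. For a large enough universal $c_1$, every $\lambda\ge n_*$ satisfies
\begin{equation}\label{eq:large}
\lambda\ge200\Psi_*,\qquad10e^{-\lambda/(32\Psi_*)}\le(K\lambda)^{-3}.
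\end{equation}
No window with $\lambda\ge n_*$ can be dirty.

\emph{Incorrect runs.} Suppose that $n_u=n\ge n_*$. Apply Lemma~\ref{lem:win}(a) to all pairs with $x=n/(16\Psi_*)$, for which the error bound is at most $\Delta/6$. By Lemma~\ref{lem:cert}, the run is incorrect with conditional probability at most $5NKe^{-x}\le K^2(Kn)^{-3}$. Each power of two occurs at most once among the $n_u$, so
\[
\E\sum_{u\text{ incorrect}}n_u\le2n_*+\sum_{n=1,2,4,\dots}\frac1{Kn^2}\le2n_*+1 .
\]
The runs are disjoint in time, and there are at most $1+\log_2T$ of them. Hence $\sum_{u\text{ incorrect}}C_{i_u,u}\le\chi C$ for either kind of budget. Lemma~\ref{lem:drift}(a) now gives
\[
\E Y\le4K(2n_*+1)+56\chi C\Phi_* .
\]

\emph{Restarts.} An alarm in run $u$ gives $Kn_{u+1}\le2D_u$. So the runs that follow incorrect runs contribute at most $2Y$ to $X$. Alarms in correct runs with $\lambda<n_*$ contribute at most $4Kn_*$, since the $n_u$ are distinct powers of two.

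Fix a power of two $\lambda\ge n_*$. A window with this $\lambda$ can raise an alarm only if $m\in\{\lambda/2,\lambda\}$. By Lemma~\ref{lem:count}, each monitor has at most two such windows per run. Only runs with $n_u\le\lambda$ have any, and there are at most $\lambda$ of these runs. So there are at most $2K^2\lambda$ such windows in all. In a correct run, each fails with conditional probability at most $(K\lambda)^{-3}$, by Lemma~\ref{lem:win}(c) and \eqref{eq:large}. An alarm adds $2K\lambda$ to $X$. The expected contribution is thus at most $4/\lambda$, and these sum to at most $8$.

Including the first run, $\E X\le K+4Kn_*+8+2\E Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unknown}]
Exploration and incorrect runs cost player $i$ at most $\Dm(X+Y)$.

All correct runs have the same certificate. During their monitoring, $i$ has positive regret only when it requests an arm of $J_i$ or another player requests $j_i^*$. Give each comparison $e$ a price $\kappa_e$ as follows.
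\begin{itemize}
\item An arm $j\in J_i$ occurs in exactly one comparison of $i$, namely $(i,j_i^*,j)$. Its price is $\Delta_{ij}$, and $d_e=\Delta_{ij}$.
\item The arm $j_i^*$ is not last on any other player's list, so it occurs in at most two comparisons of each other player. Their price is $\Dm$, and $d_e\ge\Delta$.
\item All other comparisons have price $0$.
\end{itemize}
Then $\sum_e\kappa_e\le3K\Dm$ and $\sum_e\kappa_e\Psi(d_e/60)\le2H_i$.

A window requests each of its arms at most $m$ times in expectation. So the expected regret of $i$ while monitoring correct runs is at most $\sum_e\kappa_e\E\sum_{u\text{ correct}}S_{e,u}$. Apply Lemmas~\ref{lem:drift}(b) and~\ref{lem:count}, and use $\sum_uC_{i',u}\le C$ for every player $i'$. The sum is at most
\[
\sum_e\kappa_e\Big(\frac{4\E X+24C\Phi_*}K+c\,\Psi(d_e/60)\log T\Big)
\le\Dm(12\,\E X+72\,C\Phi_*)+2cH_i\log T .
\]
Lemma~\ref{lem:XY} completes the proof.
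\end{proof}

\section{Removing the Coordinator}\label{app:dec}
Suppose that the players know their indices and observe each round's matching. A player can then broadcast one bit in a round, by proposing or idling while all others idle. The algorithm pauses during such rounds.

In Algorithm~\ref{alg:res}, update the interval of a pair only when its count reaches a power of two $s$. The player then broadcasts its estimate, rounded to the nearest multiple of $\beta(s)$, and everyone uses the radius $\frac32\beta(s)$. All counts and intervals are now public, so each player can simulate the coordinator. By \eqref{eq:sub} and $\omega(\pi/2)=1$, we have $1/\beta(s)=O(\sqrt s)$, so a message takes $O(\log 2s)$ rounds. Lemma~\ref{lem:det} applies with $\frac32\beta(s/2)$ in place of $\beta(s)$ and with twice the function \eqref{eq:nu}. On the good event, the counts stay below $4\nu(\Delta)$. Theorems~\ref{th:main} and~\ref{th:known} therefore hold with the extra term $O(NK\Dm\log^2(2\nu(\Delta)))$, which grows with $T$ only as $(\log\log T)^2$.

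For Algorithm~\ref{alg:aud}, suppose also that the players share random bits that are hidden from the adversary. Each test outcome takes one round to announce. After each exploration phase, every player announces its best $N$ arms by playing them in order, which takes $N^2$ rounds in total. By Lemma~\ref{lem:count}, Theorem~\ref{th:unknown} holds with the extra term $O(NK\Dm\log T)$, which involves neither $\Delta$ nor $C$.

\end{document}
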